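\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Convergence of the Random Depth for Big Functional Data:\\ Non-Compact Supports and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random depth of Nieto-Reyes and Aston ranks curves by their distance to a center of symmetry found from two subsamples. Its convergence to the metric depth was stated in probability, through a result for compact supports, and without a rate. We give a necessary and sufficient condition for suitably relaxed random centers to converge, and deduce almost sure, uniform convergence of the depth. The condition holds for compact supports, for convex supports in uniformly convex spaces and for every Gaussian measure on a separable Banach space. Without some condition, no procedure is consistent. We then find the exact rate of the random centers for Gaussian data in a Hilbert space; for Brownian motion it is logarithmic. Finally, for convex supports in a Hilbert space, we construct a center that is computed in nearly linear time and attains the minimax rate, which is $n^{-1/2}$ for Gaussian data.
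\end{abstract}

\section{Introduction}

A depth function ranks observations from the center of a distribution outwards. The idea is due to \citet{Tukey}, and its requirements were set out by \citet{ZS} for vectors and by \citet{NB16} for functions. With the latter in view, \citet{NB21} introduced the metric depth, a decreasing function of the distance to the set $\Theta$ of centers of $d$-symmetry. Finding $\Theta$ is costly for the hundreds of thousands of curves in a brain scan, so \citet{NA} replaced it by a set $\Theta_{n,m}$ of random centers obtained from subsamples of sizes $n$ and $m$. The resulting random depth is justified by their convergence theorem. For a compactly supported distribution, it states that $\Theta_{n,m}$ tends to $\Theta$ in probability (their Theorem 3.5). From this they deduce pointwise convergence of the depth along a sequence of centers chosen with knowledge of $\Theta$ (their Theorem 3.8).

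Compactness excludes every non-constant Gaussian process, and the theorem gives no indication of how large the subsamples must be. This paper addresses both points. We characterize the distributions for which the random centers converge, once a vanishing tolerance is allowed (Theorem \ref{Tcons}). Convergence is then almost sure, holds for every choice of center and makes the depth converge uniformly. We verify the condition well beyond compact supports, including for all Gaussian measures under the supremum and $\mathbb{L}_1$ distances (Theorem \ref{Treg}). It was suggested in \citet{NA} that compactness could be relaxed by a tightness argument. Tightness is not enough: over bounded distributions on $\mathbb{L}_2$ with a unique center, no procedure can consistently decide which of two fixed curves is deeper (Theorem \ref{Timp}).

Regarding speed, for Gaussian data in a Hilbert space the error of $\Theta_{n,m}$ is asymptotic to the distance from the center to the nearest of $m$ observations (Theorem \ref{Tgauss}). For Brownian motion this is $(8\log m)^{-1/2}$. We remove this obstacle by selecting the center through a convex criterion. For every $d$-symmetric distribution with convex support in a Hilbert space, the new center satisfies a finite-sample bound that involves neither dimension nor moments (Theorem \ref{Trate}). It is computed in $O(n\log^2n)$ operations (Proposition \ref{Palg}), and at a fixed confidence level the bound is minimax optimal (Theorem \ref{Tlow}).

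Among other depths on metric spaces, the closest are those of \citet{DL} and \citet{LP}, which also compare points by majority. The former prove consistency of a unique deepest point on complete, locally compact geodesic spaces. The latter obtain $n^{-1/2}$ bounds for the depth on several object spaces, and study approximations in which the observations serve as challengers. Our concern is the infinite-dimensional case, where local compactness and Vapnik--Chervonenkis bounds are unavailable.

Notation is fixed in Section \ref{Snot}. Section \ref{Smeth} presents the procedures and their properties, Section \ref{Scomp} compares them with existing medians, and Section \ref{Sconc} concludes.

\section{Notation and background on the random depth}\label{Snot}

Throughout, $(\FF,d)$ is a complete separable metric space and $P$ is a Borel distribution on it with support $S$. The variables $Y,Y_1,Y_2,\dots,X_1,X_2,\dots$ are independent with distribution $P$. We write $P_n$ for the empirical distribution of $Y_1,\dots,Y_n$, $S_m:=\{X_1,\dots,X_m\}$, and $d_H$ for the Hausdorff distance. For $f:\FF\to\mathbb{R}$, $x\in\FF$ and $\tau\ge0$, let
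\[
\HH_x^f(\tau):=\bigl\{y\in\FF:\max\{f(x),f(y)\}\le d(x,y)+\tau\bigr\}.
\]
We write $\HH_x^z(\tau)$ when $f=d(z,\cdot)$, and omit $\tau$ when it is zero. The \emph{centers of $d$-symmetry} \citep{NB21} and the \emph{random centers} \citep{NA} form the sets
\[
\Theta:=\{z\in S:P(\HH_x^z)\ge\tfrac12\ \ \forall x\in S\},\qquad
\Theta_{n,m}:=\{z\in S:P_n(\HH_x^z)\ge\tfrac12\ \ \forall x\in S_m\},
\]
and $P$ is \emph{$d$-symmetric} if $\Theta\ne\emptyset$. In a normed space, $\|y-x\|+\|y+x\|\ge2\max\{\|x\|,\|y\|\}$, so one of $\pm y$ lies in $\HH_x^0$. Hence $\theta\in\Theta$ whenever $P$ is centrally symmetric about $\theta\in S$.

For a non-empty set $A$ and a scale $s>0$, put $D_{A,s}(x):=\{1+d(x,A)/s\}^{-1}$. The \emph{metric depth} is $D_{\Theta,s}$, for a scale $s=s(P)$ chosen by the user. The \emph{random depth} is $D_{\{z\},s_n}$, where $z$ is a random center and $s_n$ estimates $s$. Since $|s/(s+a)-s/(s+b)|\le|a-b|/(s+|a-b|)$ for $a,b\ge0$, with equality if $ab=0$, and since the derivative of $s/(s+a)$ in $\log s$ lies in $[0,1/4]$,
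\begin{equation}\label{depth}
\sup_x|D_{A,s}(x)-D_{B,s}(x)|=\frac{d_H(A,B)}{s+d_H(A,B)},\qquad
\sup_x|D_{A,s}(x)-D_{A,s'}(x)|\le\frac14\Bigl|\log\frac{s'}{s}\Bigr|
\end{equation}
for bounded $A$ and $B$. Upper and lower bounds for the centers therefore transfer to the depth.

We use Hoeffding's and the bounded differences inequalities, symmetrization and the contraction principle in the forms given in \citet{BLM}. The standard normal distribution function is denoted by $\Phi$.

\section{Methodology}\label{Smeth}

\subsection{Definition of the relaxed random centers}

A tolerance is needed even for compact supports. If $P$ is uniform on two points, both are centers, whereas $\Theta_{n,m}$ is a single point when $n$ is odd and $S_m=S$. Thus the Hausdorff convergence in \citet[Theorem 3.5]{NA} does not hold as printed. We repair it by relaxation, as \citet{BJ} do for Fr\'echet means. The tolerance $\delta$ below is that of the $\delta$-random symmetry in \citet{NA}.

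\begin{definition}[Relaxed random centers]
For $\delta,\tau\ge0$, let
\[
\Theta_{n,m}(\delta,\tau):=\bigl\{z\in S:P_n\{\HH_x^z(\tau)\}\ge\tfrac12-\delta\text{ for all }x\in S_m\bigr\}.
\]
A \emph{sample center} $\theta_n^*$ is a point of $S_m\cap\Theta_{n,m}(\delta,\tau)$ for the least $\tau$ at which this set is non-empty.
\end{definition}

A sample center always exists and is computed without knowing $S$. We let $m=m_n\to\infty$ and $\delta=\delta_n\to0$, and we sometimes require
\begin{equation}\label{tol}
\sum_n m_n\exp(-2n\delta_n^2)<\infty .
\end{equation}
The choice $\delta_n=\{\log(nm)/n\}^{1/2}$ qualifies whenever $\log m=o(n)$.

Without compactness, a sequence may behave more and more like a center without approaching one. The next definition rules this out.

\begin{definition}[Regularity]
A sequence $(z_k)$ is \emph{central} if $d(z_k,\cdot)$ converges pointwise to a function $f$ with
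\begin{equation}\label{central}
P(\HH_x^f)\ge\tfrac12\quad\text{for all }x\in S .
\end{equation}
The distribution $P$ is \emph{regular} if every central sequence in $S$ has a convergent subsequence.
\end{definition}

\subsection{Theoretical properties}

We begin with a deterministic statement.

\begin{lemma}\label{Lstab}
Let $Q_k\to P$ weakly, let $\delta_k,\tau_k\to0$, and let $A_k\subseteq\FF$ satisfy $d(x,A_k)\to0$ for every $x\in S$. Suppose that $Q_k\{\HH_x^{z_k}(\tau_k)\}\ge1/2-\delta_k$ for all $x\in A_k$. Then $(z_k)$ has a central subsequence. If also $P$ is regular and $d(z_k,S)\to0$, every subsequence of $(z_k)$ has a further subsequence converging to a point of $\Theta$.
\end{lemma}

\begin{proof}
The triangle inequality gives $\HH_{x'}^z(\tau)\subseteq\HH_x^z(\tau+2d(x,x'))$. So, for each $x\in S$ and $\eta>0$,
\begin{equation}\label{eventually}
Q_k\{\HH_x^{z_k}(\eta)\}\ge\tfrac12-\delta_k\quad\text{for large }k .
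\end{equation}
Take $M$ with $P\{y:d(x,y)\ge M\}<1/4$. By the portmanteau theorem, the set in \eqref{eventually} eventually contains some $y$ with $d(x,y)<M$, and then $d(x,z_k)\le M+\eta$. The functions $d(z_k,\cdot)$ are thus $1$-Lipschitz and bounded at $x$. Along a subsequence they converge, uniformly on compact sets, to a $1$-Lipschitz function $f$.

Now let $x\in S$ and $\eta>0$ be arbitrary. By Prohorov's theorem there is a compact $K$ with $Q_k(K)\ge1-\eta$ for all $k$. Along the subsequence, $K\cap\HH_x^{z_k}(\eta)$ is eventually contained in the closed set $\HH_x^f(2\eta)$. The portmanteau theorem gives $P\{\HH_x^f(2\eta)\}\ge1/2-\eta$, and $\eta\downarrow0$ yields \eqref{central}.

If $d(z_k,S)\to0$, there are $z_k'\in S$ with $d(z_k,z_k')\to0$, and they have the same limit $f$. By regularity a further subsequence converges to some $z\in S$. Then $f=d(z,\cdot)$, so $z\in\Theta$. The argument applies equally to any subsequence of $(z_k)$.
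\end{proof}

\begin{theorem}\label{Tcons}
Let $P$ be $d$-symmetric, let $m_n\to\infty$ and $\delta_n,\tau_n\to0$, and put $\Theta_n:=\Theta_{n,m_n}(\delta_n,\tau_n)$.
\begin{enumerate}
\item[(i)] If $P$ is regular, then $\Theta$ is compact and $\sup_{z\in\Theta_n}d(z,\Theta)\to0$ almost surely, where $\sup\emptyset=0$. This includes the case $\delta_n=\tau_n=0$.
\item[(ii)] If $P$ is regular and \eqref{tol} holds, then almost surely $\Theta_n\neq\emptyset$ for large $n$, $d_H(\Theta_n,\Theta)\to0$ and $d(\theta_n^*,\Theta)\to0$.
\item[(iii)] Conversely, let \eqref{tol} hold and $\tau_n>0$. If $\Theta$ is compact and $d_H(\Theta_n,\Theta)\to0$ in probability, then $P$ is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma \ref{Lstab} with $Q_k=P$, $A_k=S$ and $z_k\in\Theta$ shows that $\Theta$ is compact. By separability, almost surely $P_n\to P$ weakly and $d(x,S_m)\to0$ for all $x\in S$. On this event the lemma applies to every choice $z_k\in\Theta_{n_k}$ with $n_k\to\infty$, which proves the claim. The event does not depend on $(\tau_n)$.

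(ii) Fix a continuous $f$ satisfying \eqref{central}. Hoeffding's inequality, conditionally on $S_m$, together with \eqref{tol} and the Borel--Cantelli lemma, shows that almost surely
\begin{equation}\label{pass}
P_n(\HH_x^f)\ge\tfrac12-\delta_n\quad\text{for all }x\in S_{m_n}\text{ and all large }n .
\end{equation}
Hence each point of a countable dense subset of $\Theta$ eventually lies in $\Theta_{n,m}(\delta_n,0)\subseteq\Theta_n$. As $\Theta$ is compact, $\sup_{\theta\in\Theta}d(\theta,\Theta_n)\to0$, and (i) gives Hausdorff convergence. For one such point $\theta$, the element of $S_m$ nearest to $\theta$ eventually lies in $\Theta_{n,m}(\delta_n,d(\theta,S_m))$. So does $\theta_n^*$, and (i) applies with $\tau_n=d(\theta,S_m)$.

(iii) Suppose that $(z_k)\subseteq S$ is central, with limit $f$, and has no convergent subsequence. Compactness of $\Theta$ gives $c:=\liminf_k d(z_k,\Theta)>0$. Fix $n$ for which \eqref{pass} holds. For all large $k$ we have $d(z_k,\cdot)\le f+\tau_n$ at the $n+m$ observations, and so $z_k\in\Theta_n$. Thus, almost surely, $d_H(\Theta_n,\Theta)\ge c$ for all large $n$, a contradiction.
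\end{proof}

Regularity holds in the usual models for functional data. Recall that a Banach space has the Kadec--Klee property if weak convergence of a sequence, together with convergence of its norms to the norm of the limit, implies strong convergence. Uniformly convex spaces, such as $\mathbb{L}_p$ and the Sobolev spaces with $1<p<\infty$, are reflexive and have this property. It plays a similar part for Fr\'echet means in \citet{Jaffe}.

\begin{theorem}\label{Treg}
Each of the following conditions implies that $P$ is regular.
\begin{enumerate}
\item[(a)] The closed bounded subsets of $S$ are compact.
\item[(b)] $\FF$ is a reflexive Banach space with the Kadec--Klee property and $S$ is weakly sequentially closed, for instance convex.
\item[(c)] $\FF$ is a Banach space, $S$ is convex, $P$ is centrally symmetric about $\theta$, and the norm of the closed linear span of $S-\theta$ is almost surely G\^ateaux differentiable at $Y-\theta$.
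\item[(d)] $\FF$ is a Banach space and $P$ is Gaussian.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(z_k)\subseteq S$ be central with limit $f$. The sequence is bounded, which settles (a).

(b) A subsequence converges weakly to some $z\in S$. By \eqref{central} with $x=z$, there is $y$ such that $\lim_k\|z_k-y\|=f(y)\le\|z-y\|$. Weak lower semi-continuity of the norm forces equality, and the Kadec--Klee property gives $z_k\to z$ along the subsequence.

(c) Take $\theta=0$, so that $0\in S$, and discard the trivial case $S=\{0\}$. Let $J_y$ be the derivative of the norm at $y$. We first find $h\in S$ with $J_Y(h)\ne0$ almost surely. Let $(h_i)$ be dense in $S$, let $\xi_i$ be independent and uniform on $[0,1]$, and put $h:=\sum_{i\ge1}2^{-i}\xi_ih_i/(1+\|h_i\|)\in S$. At a point of differentiability $y\in S$ we have $J_y(y)=\|y\|\ne0$, so $J_y(h_i)\ne0$ for some $i$, and $J_y(h)$ has a continuous distribution. By Fubini's theorem almost every realization of $h$ will do. Fix one.

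Let $G:=\limsup_j\HH^f_{h/j}$. Since $h/j\in S$, \eqref{central} gives $P(G)\ge1/2$. Every $y\in G$ satisfies $\max\{f(0),f(y)\}\le\|y\|$. On the other hand, the triangle inequality gives $f(y)+f(-y)\ge2\|y\|$. If both $y$ and $-y$ lie in $G$, it follows that $f(\pm y)=\|y\|$. Then each of the inequalities $\|y-h/j\|\ge\|y\|$ and $\|y+h/j\|\ge\|y\|$ holds infinitely often, so $J_y(h)=0$ if the derivative exists. Thus $P(G\cap-G)=0$ and, by symmetry, $P(G\cup-G)=1$. Hence $\|Y\|\ge f(0)$ almost surely. As $0\in S$, this gives $f(0)=0$, that is, $z_k\to0$.

(d) Here $S$ is a translate of a closed subspace on which the centered measure is non-degenerate. A Lipschitz real function on a separable Banach space is G\^ateaux differentiable almost everywhere for every non-degenerate Gaussian measure \citep{Phelps}. So (c) applies.
\end{proof}

Together with \eqref{depth}, the two theorems give the convergence of the depth.

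\begin{corollary}
Let $P$ be $d$-symmetric and satisfy one of (a)--(d). In the setting of Theorem \ref{Tcons}(ii), let $s_n\to s$ almost surely. Then, almost surely, $D_{\Theta_n,s_n}\to D_{\Theta,s}$ uniformly on $\FF$. If the center is unique, the same holds for $D_{\{z_n\},s_n}$, both for $z_n=\theta_n^*$ and for every choice $z_n\in\Theta_n$.
\end{corollary}

Outside the regular case, changing the estimator does not restore consistency in general. The proof uses Baire's theorem, in the tradition of \citet{LS}.

\begin{theorem}\label{Timp}
Let $\FF$ be an infinite-dimensional Hilbert space. There are a point $x_0$ and a family of distributions supported in the ball of radius $2$, each with exactly one center of $d$-symmetry, with the following properties.
\begin{enumerate}
\item[(i)] Whatever the scale, no sequence of tests based on the observations decides, with error probability tending to zero under every member, whether $x_0$ has larger metric depth than $0$. In particular, no estimator of the center is consistent for all members.
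\item[(ii)] Under every member, almost surely $\sup_{z\in\Theta_{n,m}}d(z,\Theta)\ge1$ for all large $n$ and all $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Metrize the product space $\Gamma:=\{0,1\}^{\mathbb N}$ with diameter one, and let $\Gamma_0$ consist of the eventually zero sequences. For $\gamma\notin\Gamma_0$, let $F_j(\gamma)$ be the set of sequences that agree with $\gamma$ up to and including its $j$th one. These sets, the singletons of $\Gamma_0$ and $\Gamma$ itself form a countable family $\mathcal F$ of closed sets. Take orthonormal vectors $v$ and $e_F$, $F\in\mathcal F$, and define
\[
z_\gamma:=\frac{e_\Gamma+e_{\{\gamma\}}}{\sqrt2}\quad(\gamma\in\Gamma_0),\qquad
z_\gamma:=\sum_{j\ge1}2^{-j/2}e_{F_j(\gamma)}\quad(\gamma\notin\Gamma_0).
\]
These are unit vectors with non-negative coordinates, and the sets $F$ with $\ip{z_\gamma}{e_F}>0$ have intersection $\{\gamma\}$. The set $Z:=\{z_\gamma:\gamma\in\Gamma\}$ is closed. Indeed, a point of the first kind is at distance at least one from all others. Along a Cauchy sequence of the second kind each $F_j$ is eventually constant, and the limiting sets define a point of the second kind.

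Fix a distribution $\mu$ with support $Z$ and numbers $c_F>0$ with sum $1/12$. Let $P_\gamma$ give mass $1/3$ to each of $\pm v$ and mass $c_F\operatorname{dist}(\gamma,F)$ to $-2e_F$, and spread the remainder according to $\mu$. Its support is
\[
S=\{\pm v\}\cup Z\cup\{-2e_F:\gamma\notin F\}.
\]
Every $x\in S\setminus\{\pm v\}$ has $x\perp v$, $\|x\|\ge1$ and $\ip{x}{z_\gamma}\ge0$. Hence $\|x\mp v\|^2=\|x\|^2+1\ge\max\{\|x-z_\gamma\|^2,2\}$, which gives
\begin{equation}\label{incl}
\HH_x^{z_\gamma}\supseteq\{v,-v\},\qquad \HH_{v}^{z_\gamma}\supseteq S\setminus\{v\},\qquad \HH_{-v}^{z_\gamma}\supseteq S\setminus\{-v\}.
\end{equation}
So $z_\gamma$ is a center. No other $z\in S$ is one. If $z=z_{\gamma'}$ with $\gamma'\ne\gamma$, take $x=-2e_F$ with $\ip{z}{e_F}>0$ and $\gamma\notin F$. If $z=-2e_F$, take $x=z_\gamma$. In both cases $\HH_x^z$ misses $\pm v$ and has mass at most $1/3$. If $z=\pm v$, then $\HH_{-z}^z$ misses $-z$ and $Z$, and has mass at most $5/12$.

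(i) Put $x_0:=e_\Gamma$. Then $\|x_0-z_\gamma\|^2$ equals $2-\sqrt2$ on $\Gamma_0$ and $2$ elsewhere, so $x_0$ is deeper than $0$ exactly when $\gamma\in\Gamma_0$. The map $\gamma\mapsto P_\gamma$ is continuous in total variation, so the power function of any test is continuous in $\gamma$. A pointwise limit of continuous functions on $\Gamma$ has a point of continuity, by Baire's theorem, whereas the indicator of $\Gamma_0$ has none.

(ii) All but finitely many $z_{\gamma'}$ with $\gamma'\in\Gamma_0$ have non-negative inner product with each of the $n+m$ observations. They satisfy \eqref{incl} restricted to the observations. They therefore lie in $\Theta_{n,m}$ once $P_n\{v\}$ and $P_n\{-v\}$ belong to $[1/4,1/2]$.
\end{proof}

\subsection{Rate of the random depth in the framework of Hilbert spaces}

From now on $\FF$ is a Hilbert space. Uniform rates need more than compactness. To see this, take orthonormal $e_1,e_2,e_3$ with average $\bar e$. Give mass $1/8$ to $0$, mass $b\le1/8$ to $\bar e$, and equal shares of the rest to the $e_i$. Comparing the distances $\sqrt2>1>\sqrt{2/3}>\sqrt{1/3}$ shows that the only center is $0$ if $b=0$ and $\bar e$ if $b>0$. An arbitrarily small mass thus moves the center by a fixed amount.

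Convexity of the support prevents this. For $\theta\in\Theta$ and $0<t<1/2$, let
\[
\omega(t):=\min\bigl\{a\ge0:P(\ip{Y-\theta}{u}>a)\le\tfrac12-t\text{ for all unit vectors }u\bigr\}.
\]
This is an inverse of the decay function of \citet{ZJS}. If $P$ is Gaussian and $\sigma^2$ is the largest eigenvalue of its covariance, then $\omega(t)=\sigma\Phi^{-1}(1/2+t)\le3\sigma t$ for $t\le1/4$.

\begin{proposition}\label{Phalf}
Let $S$ be convex and $\theta\in\Theta$. Then
\begin{equation}\label{half}
P(\ip{Y-\theta}{u}>0)\le\tfrac12\quad\text{for all }u\in\FF,
\end{equation}
$\omega(t)\to0$ as $t\downarrow0$, and $\Theta=\{\theta\}$. Moreover, let $Q$ be at Prohorov distance less than $\varepsilon$ from $P$, and let $0\le\delta<1/2-\varepsilon$. For any $x,z\in\FF$ with $Q(\HH_x^z)\ge1/2-\delta$,
\begin{equation}\label{modulus}
\|z-\theta\|\le\|x-\theta\|+2\varepsilon+2\omega(\delta+\varepsilon).
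\end{equation}
\end{proposition}

\begin{proof}
Take $\theta=0$. If $x\in S$, then $x/j\in S$ and $\HH^0_{x/j}\subseteq\{y:\ip yx\le\|x\|^2/(2j)\}$. Letting $j\to\infty$ proves \eqref{half} for $u\in S$, and Fatou's lemma extends it to the closed convex cone generated by $S$. The projection $u'$ of an arbitrary $u$ on this cone satisfies $\ip yu\le\ip y{u'}$ for $y\in S$, so \eqref{half} holds for $u$ as well.

Suppose that $\omega(t)>a>0$ for all $t$. Then there are unit vectors $u_k$ with $P(\ip Y{u_k}>a)\to1/2$, and a weak subsequential limit $u$ has $P(\ip Yu\ge a)\ge1/2$. By \eqref{half}, the open slab $\{0<\ip yu<a\}$ is null and so misses $S$. This is impossible, since $S$ is convex and has points on both sides of the slab.

If $\|z\|>\|x\|$, expanding $\|y-z\|^2\le\|y-x\|^2$ and using $\|z-x\|\le\|z\|+\|x\|$ gives
\begin{equation}\label{bisect}
\HH_x^z\subseteq\Bigl\{y:\ip yu\ge\frac{\|z\|-\|x\|}2\Bigr\},\qquad u:=\frac{z-x}{\|z-x\|}.
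\end{equation}
If \eqref{modulus} failed, we would obtain $Q(\HH_x^z)<P\{\ip Yu>\omega(\delta+\varepsilon)\}+\varepsilon\le1/2-\delta$. Finally, taking $Q=P$, $x=\theta$, $\delta=0$ and $\varepsilon\downarrow0$ shows that $\Theta=\{\theta\}$.
\end{proof}

If $Q\to P$ weakly, the support of $Q$ contains points $x$ that tend to $\theta$. So \eqref{modulus} is a quantitative form, for the centers, of the continuity in $P$ (property P-6) considered in \citet[Theorem 3.9]{NA}. Its first term turns out to be the exact error of the random centers in infinite dimension. The smoothing of the indicator in the next proof follows \citet{LM}.

\begin{theorem}\label{Tgauss}
Let $P$ be Gaussian with mean $\theta$ and covariance of infinite rank. Let $n^{1/b}\le m\le n^b$ for some $b\ge1$, let $0\le\delta_n\le n^{-1/4}$, and put $\rho_m:=d(\theta,S_m)$. Almost surely, $\Theta_{n,m}(\delta_n,0)$ is non-empty for large $n$,
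\[
\frac{d_H\{\Theta_{n,m}(\delta_n,0),\Theta\}}{\rho_m}\to1,\qquad\text{and}\qquad n^c\rho_m\to\infty\ \text{ for every }c>0 .
\]
For Brownian motion in $\mathbb{L}_2[0,1]$, $\rho_m\sqrt{8\log m}\to1$ almost surely.
\end{theorem}

\begin{proof}
Take $\theta=0$ and let $\phi(r):=P(\|Y\|<r)$. Here ``eventually'' means almost surely for all large $n$, and each such claim follows from the Borel--Cantelli lemma. Projecting on $k$ eigenvectors gives $\phi(r)\le C_kr^k$ for every $k$. As $\Pr(\rho_m<r)\le m\phi(r)$, for every $c>0$ we have $\rho_m\ge n^{-c}$ eventually.

For the upper bound, let $a:=n^{-1/5}$ and $\chi(v):=\min\{1,(2v/a-1)_+\}$. Symmetrization and contraction give
\[
\E\sup_{\|u\|=1}\int\chi(\ip yu)\,d(P_n-P)(y)\le\frac4a\Bigl(\frac{\E\|Y\|^2}n\Bigr)^{1/2}=O(n^{-3/10}).
\]
By bounded differences, the supremum itself is eventually $O(n^{-3/10})$. Hence, eventually,
\[
\sup_{\|u\|=1}P_n\{y:\ip yu\ge a\}\le1-\Phi\Bigl(\frac a{2\sigma}\Bigr)+O(n^{-3/10})<\frac12-\delta_n .
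\]
Applying \eqref{bisect} to the point $x\in S_m$ of norm $\rho_m$ shows that every $z\in\Theta_{n,m}(\delta_n,0)$ has $\|z\|\le\rho_m+2a=\{1+o(1)\}\rho_m$.

For the lower bound, fix $\kappa\in(0,1)$. The support is an infinite-dimensional subspace, so it contains a point $z$ of norm $\kappa\rho_m$ orthogonal to all $n+m$ observations. For observations $x$ and $y$,
\[
y\in\HH_x^z\iff2\ip xy\le\min\{\|x\|^2,\|y\|^2\}-\kappa^2\rho_m^2 .
\]
Eventually $\max_{j\le m}\|X_j\|\le\log n$, because $\|Y\|$ has Gaussian tails. Then $P_n(\HH^z_{X_j})\ge P_n(G_j)$, where
\[
G_j:=\bigl\{y:\|y\|\ge\rho_m,\ \ip y{X_j}\le\beta\|X_j\|\bigr\},\qquad\beta:=\frac{(1-\kappa^2)\rho_m^2}{2\log n}.
\]
Since $\phi(\rho_m)$ is the minimum of $m$ independent uniform variables, it is eventually at most $m^{-1/2}$. Hoeffding's inequality, conditionally on $S_m$, now gives eventually
\[
\min_{j\le m}P_n(G_j)\ge\Phi(\beta/\sigma)-m^{-1/2}-n^{-1/3}.
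\]
This exceeds $1/2$, since $\beta$ eventually exceeds every negative power of $n$. So $z\in\Theta_{n,m}$, and we let $\kappa\uparrow1$.

For Brownian motion, $r^2\log\phi(r)\to-1/8$ as $r\downarrow0$ \citep[see][]{LiShao}. With $r_\pm:=(1\pm\eta)(8\log m)^{-1/2}$ and $0<\eta<1$, the bounds $\Pr(\rho_m<r_-)\le m\phi(r_-)$ and $\Pr(\rho_m\ge r_+)\le e^{-m\phi(r_+)}$ are summable along $m=2^k$. Monotonicity of $\rho_m$ completes the proof.
\end{proof}

Thus, for Brownian data, confining the random centers to within $r$ of $\theta$ takes $m=\exp[\{1+o(1)\}/(8r^2)]$ curves. No rule that returns a point of $S_m$ does better.

\subsection{A random center with optimal rate}

We now take $m=2n$ and use the points of $S_m$ only to supply directions.

\begin{definition}[Pilot center]
Let $U_i:=(X_{2i}-X_{2i-1})/\|X_{2i}-X_{2i-1}\|$, with $U_i:=0$ if the two points coincide. A \emph{pilot center} $\hat\theta_n$ is any minimizer over $\FF$ of
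\[
L_n(z):=\frac1n\sum_{i=1}^n\ell_i(z),\qquad\ell_i(z):=\|Y_i-z\|+|\ip{Y_i-z}{U_i}|.
\]
\end{definition}

The functions $\ell_i$ are convex, coercive and $2$-Lipschitz, so a minimizer exists. In the rest of this subsection $S$ is convex, $\Theta=\{\theta\}$, and $R>0$ is any number with $P(\|Y-\theta\|>R)\le1/4$. The next lemma shows that the second term of $\ell_i$ grows in those directions where the first may be flat.

\begin{lemma}\label{Lgrow}
Let $0<t<1/2$ and $\|z-\theta\|\ge\max\{2Rt,4\omega(t)\}$. Then
\[
\Psi(z):=\E\{\ell_1(z)-\ell_1(\theta)\}\ge t\|z-\theta\|/32 .
\]
\end{lemma}

\begin{proof}
Take $\theta=0$, write $z=re$ with $\|e\|=1$, and split $\Psi=\Psi_1+\Psi_2$ according to the two terms of $\ell_1$. For a unit vector $u$ and $a\ge0$, \eqref{half} gives
\begin{equation}\label{uni}
\E\bigl\{|\ip Yu-a|-|\ip Yu|\bigr\}=\int_0^a\{1-2P(\ip Yu>v)\}\,dv\ge2t\{a-\omega(t)\}_+ .
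\end{equation}
As $u$ may be replaced by $-u$, this shows that $\Psi_2\ge0$ on $\FF$. On a finite-dimensional subspace with standard Gaussian vector $g$,
\begin{equation}\label{rep}
\|y\|=\sqrt{\pi/2}\;\E_g|\ip gy| .
\end{equation}
Projecting on increasing subspaces, and using \eqref{uni} and dominated convergence, shows that $\Psi_1\ge0$ on $\FF$ too.

Let $C_+:=\{y:\ip ye>\|y\|/2\}$ and $C_-:=\{y:\ip ye\le-\|y\|/2\}$, and let $C_0$ be the rest of $\FF$. Denote their probabilities by $p_+,p_-,p_0$, and note that $0\in C_-$ and $p_+\le1/2$. For $y\ne0$, put $w:=y/\|y\|$ and
\[
B(y):=\|y-z\|-\|y\|+\ip wz=\|y-z\|-\ip w{y-z}\ge0 .
\]

Suppose first that $p_0\ge1/3$. For $y\in C_0$ with $\|y\|\le R$,
\[
B(y)\ge\frac{\|y-z\|^2-\ip w{y-z}^2}{2\|y-z\|}=\frac{r^2(1-\ip we^2)}{2\|y-z\|}\ge\frac{3r^2}{8(R+r)},
\]
and such $y$ have probability at least $1/12$. Now $\Psi_1(z)-\E\{B(Y);Y\ne0\}$ is the right derivative of $v\mapsto\Psi_1(vz)$ at zero, which is non-negative because $\Psi_1\ge0=\Psi_1(0)$. Hence $\Psi_1(z)\ge r^2/\{32(R+r)\}\ge tr/32$, where we used $r\ge2Rt$.

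Suppose next that $p_0<1/3$ and $p_+<1/12$. The difference $\|y-z\|-\|y\|$ is at least $r/2$ on $C_-$, at least $-r/2$ on $C_0$ and at least $-r$ on $C_+$. Hence $\Psi_1(z)\ge r(1/2-p_0-3p_+/2)\ge r/24$.

In the remaining case, $1/12\le p_+\le1/2$ and $p_-\ge2/3-p_+$. With probability $2p_+p_-\ge1/12$, one of $X_1,X_2$ lies in $C_+$ and the other in $C_-$. Then $|\ip{X_2-X_1}e|>(\|X_1\|+\|X_2\|)/2$, so $|\ip z{U_1}|\ge r/2$. By \eqref{uni} and $\omega(t)\le r/4$, we get $\Psi_2(z)\ge tr/24$.
\end{proof}

\begin{theorem}\label{Trate}
Let $P$ be $d$-symmetric with convex support in a separable Hilbert space. Let $\alpha\in(0,1)$ and $\varepsilon\ge0$, and suppose that
\[
t:=900\Bigl\{\sqrt{\log(\mathrm e/\alpha)/n}+\varepsilon\Bigr\}<\tfrac12 .
\]
Put $r:=\max\{2Rt,4\omega(t)\}$. With probability at least $1-\alpha$, every pilot center satisfies
\[
\|\hat\theta_n-\theta\|\le r\qquad\text{and}\qquad\sup_{x\in\FF}|D_{\{\hat\theta_n\},s}(x)-D_{\Theta,s}(x)|\le r/s,
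\]
even if up to $\varepsilon n$ of the $3n$ observations are replaced arbitrarily.
\end{theorem}

\begin{proof}
Take $\theta=0$ and, for the uncorrupted sample, let $W:=r^{-1}\sup_{\|z\|=r}\{\Psi(z)-L_n(z)+L_n(0)\}$. We symmetrize with independent signs $\zeta_i$ and condition on the data. By contraction,
\[
\E_\zeta\sup_{\|z\|=r}\sum_i\zeta_i\bigl\{|\ip{Y_i-z}{U_i}|-|\ip{Y_i}{U_i}|\bigr\}\le r\,\E_\zeta\Bigl\|\sum_i\zeta_iU_i\Bigr\|\le r\sqrt n .
\]
For the other term, $z$ may be restricted to the span of the $Y_i$ and at most one orthogonal direction, where \eqref{rep} applies. Let $K_g:=\sup_v|\sum_i\zeta_i\sign(v-\ip g{Y_i})|$. After ordering the $\ip g{Y_i}$, this is at most the largest absolute initial sum of the signs plus the largest absolute final sum. Doob's inequality gives $\E_\zeta K_g^2\le16n$. Since $|\xi-a|-|\xi|=\int_0^a\sign(v-\xi)\,dv$, for $\|z\|=r$ we have
\[
\sum_i\zeta_i(\|Y_i-z\|-\|Y_i\|)\le\sqrt{\pi/2}\;\E_g\{|\ip gz|K_g\}\le r\sqrt{\pi/2}\,(\E_gK_g^2)^{1/2}.
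\]
Altogether, $\E W\le2(1+4\sqrt{\pi/2})/\sqrt n\le13/\sqrt n$.

Changing one pair $(Y_i,U_i)$ changes $W$ by at most $4/n$. So, with probability at least $1-\alpha$, we have $W\le13/\sqrt n+\{8\log(1/\alpha)/n\}^{1/2}\le14\{\log(\mathrm e/\alpha)/n\}^{1/2}$. The replacements add at most $4\varepsilon$, for a total of at most $t/64$. By Lemma \ref{Lgrow}, the criterion actually computed then satisfies
\begin{equation}\label{grow}
L_n(z)-L_n(\theta)\ge t\|z-\theta\|/64
\end{equation}
for $\|z-\theta\|=r$, and by convexity for all $\|z-\theta\|\ge r$. No such $z$ is a minimizer. The bound for the depth follows from \eqref{depth}.
\end{proof}

We have not optimized the constants. The pilot center has no tuning parameter, and it also yields a random center with the same rate. Take $\delta_n=\{\log(nm)/n\}^{1/2}$, and choose a point of the closed set $\Theta_{n,m}(\delta_n,0)$ whose distance to $\hat\theta_n$ is at most twice the smallest possible. By Theorem \ref{Tcons}, this choice is consistent for every regular $d$-symmetric $P$, whether or not $S$ is convex. In the setting of Theorem \ref{Trate} with $\varepsilon=0$, the set contains $\theta$ with probability at least $1-n^{-2}$, so the error is at most $3r$ with probability at least $1-\alpha-n^{-2}$. For Gaussian data this is of order $n^{-1/2}$.

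For big data the pilot center must be cheap to find. We use stochastic subgradient descent with restarts, an idea taken from \citet{JN}. An operation is an inner product, a linear combination of two curves, or a scalar step.

\begin{proposition}\label{Palg}
In the setting of Theorem \ref{Trate}, a randomized algorithm that uses only the data and $O(n\log^2n)$ operations returns a point within $66r$ of $\theta$ with probability at least $1-\alpha-n^{-2}$.
\end{proposition}

\begin{proof}
Draw $\lceil3\log n\rceil$ of the $Y_i$ at random. Around each, find the smallest closed ball holding at least $0.7n$ of the $Y_i$, and let the smallest of these balls have center $z_0$ and radius $\varrho$. Put $b_k:=22\varrho\,2^{-k}$ and $K:=\lceil\log_2n\rceil$. For $k<K$, find $z_{k+1}$ in the ball of radius $b_k$ about $z_k$ that minimizes $L_n$ over that ball to within $b_k/\sqrt n$. Return $z_K$.

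Each stage is carried out by $T$ projected subgradient steps of size $b_k/(2\sqrt T)$ from $z_k$, each using a uniformly drawn $\ell_i$. The subgradients have norm at most $2$. The usual regret bound \citep{NJLS} and Azuma's inequality, for increments bounded by $8b_k$, show that the average iterate is optimal to within $2b_k/\sqrt T+8b_k(6\log n/T)^{1/2}$ with probability at least $1-n^{-3}$. So $T=O(n\log n)$ suffices, which gives the stated cost.

The condition $t<1/2$ forces $n>1800^2$ and $\varepsilon<0.01$. By Hoeffding's inequality, at least $0.7n$ of the possibly corrupted $Y_i$ lie within $R$ of $\theta$, and one of them is drawn, except with probability $2n^{-3}$. Then $\varrho\le2R$. As $(K+2)n^{-3}\le n^{-2}$, we may assume this, the success of all stages and \eqref{grow}.

If $a:=\|z-z_0\|>21\varrho$, then $L_n(z)-L_n(z_0)\ge0.7(a-3\varrho)-0.6a>0$. So $\hat\theta_n$ is within $21\varrho$ of $z_0$, and $\|z_0-\theta\|\le21\varrho+r$. If $\varrho<r$, the iterates move by at most $44r$ in total, and we are done. Otherwise $\|z_0-\theta\|\le b_0$. Whenever $\|z_k-\theta\|\le b_k$ and $b_k\ge2r$, we have $\|z_{k+1}-\theta\|\le b_{k+1}$, since otherwise \eqref{grow} would give $L_n(z_{k+1})-L_n(\theta)>tb_k/128>b_k/\sqrt n$. As $b_K\le44R/n<2r$, there is a first $k\le K$ with $b_k<2r$. At that stage $\|z_k-\theta\|<2r$, and the later moves total less than $4r$.
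\end{proof}

Both terms in $r$ are unavoidable. Let $\Omega:[0,1/2]\to[0,R]$ be continuous, concave and strictly increasing, with $\Omega(0)=0$. Let $\mathcal P(R,\Omega)$ consist of the $d$-symmetric distributions with convex support for which $P(\|Y-\theta\|>R)\le1/4$ and $\omega\le\Omega$ on $(0,1/4]$. For fixed $\alpha$, $\varepsilon=0$ and large $n$, Theorem \ref{Trate} and concavity bound the error over this class by a constant multiple of $Rn^{-1/2}+\Omega(n^{-1/2})$.

\begin{theorem}\label{Tlow}
Let $\FF$ be infinite-dimensional. For every estimator $\tilde\theta$ based on $N\ge4$ observations, even one that is given $S$, there is $P\in\mathcal P(R,\Omega)$ under which, with probability at least $1/4$,
\[
\|\tilde\theta-\theta\|\ge\tfrac1{36}\bigl\{RN^{-1/2}+\Omega(N^{-1/2})\bigr\}.
\]
\end{theorem}

\begin{proof}
We treat the two terms separately, each with a family having a common support.

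First take the Gaussian distributions on a fixed $k$-dimensional subspace with mean $\theta$ and covariance $\kappa^2I$, where $\kappa:=R/(2\sqrt k)$. For large $k$ they lie in the class, by Markov's inequality and because $3\kappa t\le2t\Omega(1/2)\le\Omega(t)$. Under the centered Gaussian prior with covariance $\kappa^2I/N$, the posterior is Gaussian with covariance $\kappa^2I/(2N)$. Among balls of a given radius, the one centered at the posterior mean has the largest mass. Hence the error is at least $R/(4\sqrt N)$ with average probability at least $\Pr(\chi^2_k\ge k/2)$, which exceeds $1/2$ for large $k$.

Next let $\eta:=1/(3\sqrt N)$, and let $V_\pm$ have density $1\pm\eta\sign(v)$ on $[-1/2,1/2]$. Their medians are $\pm v_0$, where $v_0=\eta/(2+2\eta)\ge1/(9\sqrt N)$. Put $G(v):=\sign(v)\Omega(|v|)/2$, and let $P_\pm$ be the distribution of $G(V_\pm)e$ for a unit vector $e$. The common support is a segment of length at most $R$, and the centers are the medians $\pm G(v_0)e$. Concavity gives $|G(v)-G(v')|\le\Omega(|v-v'|/2)$. As the densities are at least $1/2$, it follows that $\omega\le\Omega$, so both distributions lie in the class. The Kullback--Leibler divergence between the two samples is at most $3N\eta^2=1/3$, so by Pinsker's inequality their total variation distance is less than $1/2$. Under one of them, therefore, the error is at least $G(v_0)\ge\Omega(N^{-1/2})/18$ with probability at least $1/4$. The larger of the two bounds gives the claim.
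\end{proof}

\section{Comparison with existing medians for big functional data}\label{Scomp}

By Proposition \ref{Phalf}, $d$-symmetry with convex support implies halfspace symmetry \eqref{half}, so other medians estimate the same point. For Tukey's median in $\mathbb R^k$ and distributions with symmetric projections, \citet[Theorem 3]{ZJS} bound the error essentially by $\omega$ evaluated at a multiple of $\varepsilon+[\{k+\log(1/\alpha)\}/n]^{1/2}$. This is void once $k$ is of order $n$. \citet{MSh} replace $k$ by an effective rank for Gaussian and other elliptical distributions on $\mathbb R^k$. In that smaller class their dependence on $\alpha$ is sharper than ours. The bound on $\|\hat\theta_n-\theta\|$ in Theorem \ref{Trate} uses only \eqref{half}.

The nearest competitor is the spatial median, which minimizes $M_n(z):=n^{-1}\sum_i\|Y_i-z\|$. That its population version is attained at a center of angular symmetry is classical \citep{ZS}. Its norm consistency in Hilbert spaces is proved in \citet{CC}, and finite-sample bounds under further distributional assumptions are in \citet{MSt}. It does not, however, attain the rate of Theorem \ref{Trate}. The loss occurs when most curves are multiples of a common shape, and it is the reason for the random directions in $L_n$.

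\begin{proposition}
Let $\FF$ be infinite-dimensional. There is an absolute constant $C$ such that, for all large $n$, some distribution centrally symmetric about $0$, with convex support, $R=2$ and $\omega(t)\le Ct$, has the following property. With probability at least $1/2$, every minimizer of $M_n$ has norm at least $n^{-1/4}/32$.
\end{proposition}

\begin{proof}
Let $h:=n^{-1/4}/2$ and $k\ge8/h^2$, and let $e$ be a unit vector. Put $Y:=Ve+\mathbf 1\{|V|\le h\}Z$, where $V$ is uniform on $[-1,1]$ and $Z$ is independent and uniform on the unit sphere of a $k$-dimensional subspace orthogonal to $e$. For a unit vector $u$, Chebyshev's inequality gives $\Pr(|\ip Zu|\le h/2)\ge1/2$. Considering $|V|\le a/2$, we get $P(|\ip Yu|\le a)\ge a/4$ for $h\le a\le1$. The same bound holds for $a<h$, because given $|V|\le h$ the variable $\ip Yu$ is symmetric and unimodal and lies in $[-h,h]$ with probability at least $1/4$.

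Let $\bar w:=n^{-1}\sum_iY_i/\|Y_i\|$. On $[-h,h]$, the function $v\mapsto\|Y_i-ve\|$ is linear if $|V_i|>h$, and otherwise has second derivative at most one. Together with convexity, this gives for any minimizer $z$
\[
-\|\bar w\|\,\|z\|\le M_n(z)-M_n(0)\le-h|\ip{\bar w}e|+\frac{h^2}{2n}\#\{i:|V_i|\le h\}.
\]
By the central limit theorem and Chebyshev's inequality, for large $n$ the bounds $|\ip{\bar w}e|\ge1/(2\sqrt n)$, $\|\bar w\|\le4/\sqrt n$ and $\#\{i:|V_i|\le h\}\le2hn$ hold together with probability at least $0.55$. They imply $\|z\|\ge h/16$.

Finally, mix in, with weight $n^{-2}$, a symmetric distribution whose support is the ball of radius $2$. The support becomes that ball, the first paragraph gives $\omega(t)\le Ct$, and probabilities for the sample change by at most $1/n$.
\end{proof}

\section{Conclusion}\label{Sconc}

With a vanishing tolerance, the random centers converge almost surely for every regular $d$-symmetric distribution, and the associated depth converges uniformly. Regularity is the exact condition in the sense of Theorem \ref{Tcons}, and no method is consistent for all $d$-symmetric distributions. For infinite-dimensional Gaussian data, an arbitrary random center can converge more slowly than any power of the sample size. The pilot center instead attains the minimax rate at nearly linear cost.

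Our rates concern convex supports in Hilbert spaces, and optimality is shown at a fixed confidence level without contamination. We have not determined the optimal rates under the supremum and $\mathbb{L}_1$ distances. Nor have we re-examined the axioms of functional depth other than continuity in the distribution.

\end{document}
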